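# Bounding the Cost of Explaining Many Predictions with Shared Submodels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many submodels must be trained to estimate the Shapley values of $N$ training points for $T$ predictions at once, when every submodel can be evaluated on all $T$ predictions. For monotone, $k$-sparse utilities and $L_2$ error $\varepsilon$, we show that the answer is $\tilde\Theta(\min\{T,k,\varepsilon^{-2}\}/\varepsilon^2)$, provided $k$ is at least polylogarithmic. The lower bound holds for noiseless Boolean utilities, and for estimators that choose their subsets adaptively over polylogarithmically many rounds. Up to logarithms, such an estimator can do no better than to search separately for each prediction, or to precompute submodels on random subsets as Lin et al. (2022) do. With sufficiently many predictions, precomputation remains near-optimal even against fully sequential estimators.

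## 1 Introduction

Data attribution asks which training points are responsible for a behavior of a model. The most direct way to answer is by experiment: train submodels on subsets of the data, and see how the behavior changes. Training dominates the cost of this approach. Once a submodel exists, however, it can be evaluated on any number of test inputs, and there are usually many predictions to explain.

Lin et al. (2022) build their estimator around this fact. An offline phase trains submodels on random subsets, and an online phase reuses them for every *query*, that is, every behavior to be explained. If only $k$ of the $N$ points matter to a query, $O(k\log N)$ submodels suffice to estimate its Average Marginal Effect (AME) to fixed accuracy. The same holds for the Shapley value (SV) of a monotone utility.

For one query, this can be far from optimal. Suppose $k$ poisoned points share the responsibility for a prediction equally. The SV then has norm $k^{-1/2}$, and at this accuracy a rate of $k\log N/\varepsilon^2$ means $k^2\log N$ submodels. Binary search over random permutations needs only $O(k\log N)$, but it tailors each submodel to a single query. One would like to combine the two advantages. A subset has $N$ degrees of freedom, so it might be tailored to many queries at the same time.

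In this paper, we show that no such combination gains a polynomial factor unless it uses polynomially many sequential rounds of training. Our contributions are as follows:

- We prove that $M$ submodels trained in $R$ rounds leave squared error $\tilde\Omega(\min\{T,k,\sqrt M\}/(MR^2))$ on $T$ queries (§3). The bound covers the SV, the Banzhaf value, and the AME on the default grid of Lin et al. For the SV and polylogarithmic $R$, two standard estimators match it (§2.3).
- We construct deterministic monotone utilities that behave as if they were noisy at every scale, even under adaptive evaluation (§3.1, §3.2). This is the main technical step.
- We remove the dependence on $R$ when $T$ is large (§4).

## 2 Attribution with Shared Submodels

We first fix the setting (§2.1, §2.2), and then record the upper bounds that the lower bound will match (§2.3).

### 2.1 Notations

For a query $g\in[T]$ and a subset $S\subseteq[N]$, the utility $U_g(S)$ is the result of the query on the submodel trained on $S$. Given a distribution $\mathcal P$ on $[0,1]$, the AME of point $i$ is

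$$\mathrm{AME}_i(U)=\mathbb E\,[U(S+i)-U(S)],$$

where $p\sim\mathcal P$ and $S$ contains each point other than $i$ independently with probability $p$. For $\mathcal P=\mathrm{Uni}(0,1)$ this is the SV (Owen, 1972; Lin et al., 2022, Prop. 2.1). Distances between subsets are Hamming distances.

**Assumption 2.1.** Each $U_g:2^{[N]}\to[0,1]$ is monotone, has $U_g(\emptyset)=0$, and depends on at most $k$ points.

For a monotone utility, the last condition is equivalent to a $k$-sparse SV.

### 2.2 Defining the Minimax Error

An *$(M,R)$-estimator* is a randomized procedure that trains at most $M$ subsets in at most $R$ rounds. Training $S$ reveals the exact values $U_1(S),\dots,U_T(S)$. The subsets of a round may depend arbitrarily on the results of earlier rounds, and computation is free. The estimator outputs vectors $\hat\phi_1,\dots,\hat\phi_T$. We study

$$\mathrm{Err}(M,R,T)=\inf_{\text{estimator}}\ \sup_{U_1,\dots,U_T}\ \frac1T\sum_{g=1}^T\mathbb E\,\|\hat\phi_g-\mathrm{AME}(U_g)\|_2^2,$$

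with the supremum taken under Assumption 2.1. Precomputation is the case $R=1$, and $R=M$ allows fully sequential training.

For $T'\le T$ we have

$$\mathrm{Err}(M,R,T')\le 2\,\mathrm{Err}(M,R,T).\tag{1}$$

To see this, repeat each of $T'$ utilities $\lfloor T/T'\rfloor$ times, pad with zero utilities, and report the estimate of a random copy.

### 2.3 Two Baseline Estimators

The following bounds combine standard ingredients (see §5).

**Proposition 2.2.** *Let $\mathcal P=\mathrm{Uni}(0,1)$ and $M,N\ge2$. Then*

$$\mathrm{Err}(M,1,T)=O\Big(\frac{\min\{k,\sqrt M\}\log(NM)}{M}\Big),\qquad \mathrm{Err}(M,\lceil\log_2(N+1)\rceil,T)=O\Big(\frac{T\log N}{M}\Big).$$

*Proof.* The SV is nonnegative with sum at most 1. If $M$ is too small to run one of the procedures below, the zero estimate therefore meets the corresponding bound.

*Precomputation.* Draw $p$ with density $1/(\pi\sqrt{p(1-p)})$, include each point in $S$ with probability $p$, and set $X_i=\pi(\mathbf 1\{i\in S\}-p)/\sqrt{p(1-p)}$. Then $\mathbb E[X_iU(S)]=\mathrm{SV}_i$ and $\mathbb E X_i^2=\pi^2$. With probability $1-1/M$, the median of means over $M$ samples estimates every coordinate within $\eta=O(\sqrt{\log(NM)/M})$. Project the result in $L_\infty$ onto the nonnegative $k$-sparse vectors with sum at most 1. The error then has at most $2k$ nonzero entries, each of size at most $2\eta$, and has $L_1$ norm at most 2. Its squared norm is at most $\min\{8k\eta^2,4\eta\}$. The failure event contributes $O(1/M)$.

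*Separate search.* Draw a random permutation and $y\sim\mathrm{Uni}(0,1)$. Binary search finds the first prefix with utility at least $y$, if there is one, in $\lceil\log_2(N+1)\rceil$ evaluations. Point $i$ completes this prefix with probability $\mathrm{SV}_i$. Run $s=\lfloor M/(T\lceil\log_2(N+1)\rceil)\rfloor$ searches per query, all in parallel. The empirical frequencies have expected squared error at most $1/s$. ∎

## 3 Lower Bound for Shared Submodels

Our main result says that the better of the two baselines is near-optimal.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal P([1/3,2/3])\ge1/4$, $M\ge2$, and $N\ge k\ge C\log^3M$. For all $T,R\ge1$,*

$$\mathrm{Err}(M,R,T)\ \ge\ \frac{c}{R^2\log^{25}M}\cdot\frac{\min\{T,k,\sqrt M\}}{M}.$$

*The bound holds even for $\{0,1\}$-valued utilities that depend only on a known set of at most $k$ points.*

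The condition on $\mathcal P$ holds for the SV, for the Banzhaf value ($p=1/2$), and for the grid $\mathrm{Uni}\{0.2,0.4,0.6,0.8\}$. On that grid, Lin et al. (2022, Prop. 3.3) obtain squared error $O(k\log N/M)$. For $k\le\min\{T,\sqrt M\}$, polylogarithmically many rounds can improve their rate by at most logarithmic factors. We have not optimized the power of the logarithm.

**Corollary 3.2.** *Let $\mathcal P=\mathrm{Uni}(0,1)$, $\varepsilon\le1/2$, and $N\ge k\ge C'\log^3(1/\varepsilon)$ for a large constant $C'$. Let $R$ lie between $\lceil\log_2(N+1)\rceil$ and a fixed power of $\log(N/\varepsilon)$. Up to powers of $\log(N/\varepsilon)$, the least $M\ge2$ with $\mathrm{Err}(M,R,T)\le\varepsilon^2$ is*

$$\min\{T,k,\varepsilon^{-2}\}/\varepsilon^2 .$$

*Proof.* The upper bound is Prop. 2.2. For the lower bound we may assume $M\le\varepsilon^{-4}$, and then solve the inequality of Theorem 3.1 for $M$. ∎

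**Idea of the proof.** We use $n$ points and $T\le n$ queries. Each utility compares a score with a threshold, and the score contains a hidden weight $\pm\gamma$ for each point. Ignore logarithms, and suppose that moving a distance $d$ adds fresh noise of size $d$ to every score. About $Td/n\le d$ queries are within $d$ of their threshold, and only these can react to the move. For each of them, the move involves $d$ weights and reveals about $d\cdot\gamma^2/d^2$ nats. Thus one submodel reveals about $\gamma^2$ nats *in total over all queries*, at any scale, while there are about $Tn$ hidden signs to learn.

There are three obstacles. The noise must be part of a fixed monotone function. An adaptive estimator may try to move far while keeping the noise unchanged. It may also try to steer many queries to their thresholds simultaneously. Lemmas 3.3, 3.4 and 3.5 address these in turn.

### 3.1 A Monotone Utility with Noise at Every Scale

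**Parameters.** Let $L$ be the least even integer that is at least $C_0\ln M$, for a large absolute constant $C_0$. Let $b=L^3$. We work with $n=b^J$ points, where $J\ge1$ and $n\le\max\{b,\sqrt M\}$, and assume $T\le n$ and $R\le M$. By the choice of $C_0$, $L$ exceeds any needed constant and

$$M,\ n,\ L^{25}\le e^{L/100},\qquad J\le L/100.$$

For $0\le j\le J$ set

$$d_j=b^{J-j},\qquad D_j=2RLd_j,\qquad \gamma^2=\frac{Tn}{100MR^2L^{16}}.$$

Since $Tn\le n^2\le ML^6$, we have $\gamma\le1/(10RL^5)$. Hence

$$\gamma D_j\le d_{j+1}/L\qquad(j<J).\tag{2}$$

**Tags.** At level $1\le j<J$, divide the subsets of $[n]$ into *windows* $\{S:ad_j\le|S|<(a+1)d_j\}$, for $a=0,1,\dots$. Each window has $\Lambda=\lceil e^{3L/2}\rceil$ labels of its own, which we call *tags*. Each tag has an independent random hypergraph on $[n]$. A subset *carries* a tag if it lies in the tag's window and contains no edge of its hypergraph.

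For window $a$, the hypergraph is drawn as follows. Let $\mu$ be $Le^{(n-ad_j)/(5d_j)}$ times the law of a random set that contains each point independently with probability $1-e^{-1/(5d_j)}$. Each $E\subseteq[n]$ is an edge independently with probability $1-e^{-\mu(E)}$. The family $2^S$ of subsets of any $S$ has measure

$$\mu(2^S)=L\exp\big((|S|-ad_j)/(5d_j)\big).\tag{3}$$

A subset in the window therefore carries each tag with probability between $e^{-5L/4}$ and $e^{-L}$.

At level $J$, each subset carries exactly one tag, namely itself. Let $\mathcal C$ be the event that every subset carries at least one tag at every level.

**Trees.** Each query $g$ has a tree. Its nodes of depth $j$ are the tuples $v=(g,G_1,\dots,G_j)$, where $G_i$ is a level-$i$ tag. We write $|v|=j$, and the leaves have depth $J$. A node is *alive* at $S$ if $S$ carries all of its tags. The tags are common to all queries, but every non-root node has two independent variables of its own:

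- a *priority* $z_v=\max\{0,\,2L^2+L\ln u_v\}\in[0,2L^2]$, where $u_v\sim\mathrm{Uni}(0,1)$;
- a *noise* $\xi_v$, the sum of independent $\mathrm{Uni}(-\frac12,\frac12)$ and $\mathcal N(0,L^{-4})$ variables.

Let $\bar\xi_v$ be $\xi_v$ clipped to $[-\frac12-\frac1L,\frac12+\frac1L]$. The *cost* of $v$ is

$$w_v=\sum_{u\preceq v}d_{|u|}(z_u+\bar\xi_u),$$

summed over the non-root nodes on the path to $v$, including $v$. Summing a geometric series shows that

$$\text{depths}\ge j\text{ contribute an amount in a fixed interval that contains }0\text{ and has length}\le(3L^2-1)d_j.\tag{4}$$

Let $V_g(S)$ be the least cost of a leaf of tree $g$ that is alive at $S$, or 0 if there is none.

**Utilities.** The hidden signs are $\omega_{g,i}\in\{\pm1\}$, for $g\in[T]$ and $i\in[n/2]$. Put $\theta_{g,2i-1}=\omega_{g,i}$, $\theta_{g,2i}=-\omega_{g,i}$, and $\theta_g(S)=\sum_{i\in S}\theta_{g,i}$. Define

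$$h(s)=3L^2\sum_{j=1}^Jd_j\lfloor s/d_j\rfloor,\qquad F_g(S)=h(|S|)+\gamma\theta_g(S)+V_g(S),\qquad U_g(S)=\mathbf 1\{F_g(S)>\tau\}.$$

Let $H=3L^2J\le L^3$. The threshold $\tau\in[Hn/5,4Hn/5]$ is chosen in §3.4. For every $S$,

$$\big|F_g(S)-H|S|\big|\le 6n/L+n+3n/L\le Hn/100.\tag{5}$$

**Lemma 3.3.** *On $\mathcal C$, each $U_g$ is monotone and $U_g(\emptyset)=0$.*

*Proof.* Eq. 5 gives $U_g(\emptyset)=0$. Let $S'$ be $S$ with one point added, and let $j\ge1$ be the least level such that $d_j$ divides $|S'|$. At levels $1,\dots,j-1$ the two sets share a window, so $S$ carries every tag of $S'$. Take the cheapest leaf alive at $S'$, keep its first $j-1$ tags, and complete it with tags of $S$. By Eq. 4, $V_g(S)\le V_g(S')+(3L^2-1)d_j$. Meanwhile $h$ increases by at least $3L^2d_j$. Hence $F_g(S')-F_g(S)\ge d_j-\gamma\ge0$. ∎

### 3.2 Limits on Adaptive Training

Fix $\omega$, $\tau$, and an $(M,R)$-estimator. We may assume that the estimator respects its budget on all inputs, including those outside $\mathcal C$.

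The subsets that carry a given tag can be far apart. The next lemma, proved in Appendix A, shows that the estimator does not find such pairs.

**Lemma 3.4.** *The event $\mathcal C$ has probability at least $1-e^{-L}$. With probability at least $1-e^{-L/5}$, $\mathcal C$ holds and, for every $j$, any two trained subsets that share a level-$j$ tag are within distance $D_j$.*

We now identify the nodes that matter for evaluating a subset $S$. Assume $\mathcal C$, and let $v$ be a node of tree $g$ that has depth $j$ and is alive at $S$. Define $F_v(S)$ like $F_g(S)$, but minimizing only over leaves below $v$. Its approximation is

$$Z_v(S)=h(|S|)+\gamma\theta_g(S)+w_v+d_{j+1}\min_{v'}z_{v'},$$

where $v'$ ranges over the alive children of $v$. At a leaf we omit the last term, so $Z_v=F_v$. At other nodes, Eq. 4 and $3L^2/b=3/L$ give

$$|F_v(S)-Z_v(S)|\le(\tfrac12+\tfrac4L)\,d_{j+1}.\tag{6}$$

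An alive child is a *candidate* if its priority is within 2 of the minimum above. Noise and deeper costs can make up a difference of at most $(1+5/L)d_{j+1}<2d_{j+1}$. Therefore $F_v(S)$ is the minimum of $F_{v'}(S)$ over the candidates.

Call a non-leaf node $v$ *critical* if it is a root or if $|Z_v(S)-\tau|\le(\frac12+\frac6L)d_{j+1}$. Let $B_0(S)$ be the set of all $T$ roots. Let $B_{j+1}(S)$ be the set of candidate children of the critical nodes in $B_j(S)$.

**Lemma 3.5.** *With probability at least $1-2e^{-L/5}$, the conclusion of Lemma 3.4 holds and every trained subset $S$ satisfies $|B_j(S)|\le L^3D_{j-1}$ for $1\le j\le J$.*

This bound counts the nodes of all queries together. The reason behind it is that a trained subset stays within $D_j$ of the first trained subset that shared one of its level-$j$ tags. This leaves the estimator only $O(D_j\log n)$ bits of freedom with which to exploit the noise at that level. Appendix B gives the proof.

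### 3.3 Information Revealed by the Submodels

**Proposition 3.6.** *Let $\omega$ be uniform. Any procedure that trains $M$ subsets in $R$ rounds and then guesses $\omega$ gets an expected fraction of at least $0.44$ of the signs wrong.*

*Proof.* We simulate the procedure using a small number of noisy linear measurements of $\theta$, and bound the information in those measurements.

**The simulator.** The procedure's random seed, the hypergraphs, and the priorities are *public*. Their law does not depend on $\omega$. When the simulator first visits a non-root node $v$ of tree $g$, it records the current subset as the *anchor* $S_v$ and receives the *reading*

$$y_v=\gamma\theta_g(S_v)+\sum_{u\preceq v}d_{|u|}\xi_u.$$

Roots have anchor $\emptyset$ and reading 0. Let $\hat Z_v(S)$ be $Z_v(S)$ with its non-public part, $\gamma\theta_g(S)+\sum_{u\preceq v}d_{|u|}\bar\xi_u$, replaced by $y_v$.

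To answer a subset $S$, the simulator visits each root. A visit to a node $v$ of depth $j$ proceeds as follows.

1. If $v$ is a leaf, or if $v$ is not a root and $|\hat Z_v(S)-\tau|>(\frac12+\frac5L)d_{j+1}$, return $\mathbf 1\{\hat Z_v(S)>\tau\}$.
2. Otherwise, visit all candidate children and return the AND of their answers.

The simulator aborts, with a fixed guess, in three cases: if $\mathcal C$ fails; on reaching a node of depth $j$ whose anchor is farther than $D_j$ from $S$; or just before exceeding $L^3D_{j-1}$ visits at depth $j\ge1$ for one subset. All of its actions depend only on the public data and the earlier readings.

**The simulation is accurate.** Fix $\omega$. At a first visit to $v$, the noise $\xi_v$ is independent of everything seen so far. There are at most $MJL^3D_0\le e^L$ readings. So except with probability $2e^{L-L^2/2}$, every visited node has $\bar\xi_v=\xi_v$.

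Suppose this holds, and that the real run satisfies Lemma 3.5. We claim by induction over the trained subsets that the two runs agree. The anchor of a visited node $v$ of depth $j\ge1$ is a trained subset that shares a level-$j$ tag with $S$. It is therefore within $D_j$ of $S$, and equals $S$ if $v$ is a leaf. Thus $\hat Z_v=Z_v$ at leaves, and Eq. 2 gives $|\hat Z_v-Z_v|\le d_{j+1}/L$ at other non-root nodes.

By Eq. 6, step 1 returns $\mathbf 1\{F_v(S)>\tau\}$, and hence so does step 2. Every node that reaches step 2 is critical, so the visited nodes of depth $j$ lie in $B_j(S)$. No abort occurs, which proves the claim. The two runs therefore agree with probability at least $0.99$.

**The readings carry little information.** Let $P_\omega$ be the law of the public data and the readings. Let $\omega^{g,i}$ be $\omega$ with sign $(g,i)$ flipped. A new reading at a node $v$ of depth $j$, with parent $u$, is

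$$y_v=y_u+\gamma\langle\theta_g,x\rangle+d_j\xi_v,\qquad x=\mathbf 1_{S_v}-\mathbf 1_{S_u}.$$

The abort rule guarantees $\|x\|_2^2\le D_{j-1}$. Given the past, flipping $\omega_{g,i}$ shifts the law of $y_v$ by $2\gamma|x_{2i-1}-x_{2i}|$. Flipping a sign of another query has no effect. The squares of these shifts sum to at most $8\gamma^2D_{j-1}$.

Because $\xi_v$ has a Gaussian component, a shift by $s$ has KL divergence at most $s^2L^4/(2d_j^2)$. The chain rule, the cap on visits, and $D_{j-1}/d_j=2RL^4$ now give

$$\sum_{g,i}\mathrm{KL}(P_\omega\|P_{\omega^{g,i}})\le M\sum_{j=1}^JL^3D_{j-1}\cdot\frac{4\gamma^2D_{j-1}L^4}{d_j^2}=16JM\gamma^2R^2L^{15}\le\frac{Tn}{100}.$$

There are $Tn/2$ signs, so the average divergence is at most $1/50$. By Pinsker's and Jensen's inequalities, the average total variation distance between $P_\omega$ and $P_{\omega^{g,i}}$ is at most $0.1$. The simulated guess thus has an expected error fraction of at least $(1-0.1)/2=0.45$. The real guess has at least $0.44$. ∎

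### 3.4 From Hidden Signs to the AME

It remains to show that an accurate AME estimate reveals the signs. Write $\Delta_{g,i}=\mathrm{AME}_{2i-1}(U_g)-\mathrm{AME}_{2i}(U_g)$. Appendix C proves the following.

**Lemma 3.7.** *There are $\tau\in[Hn/5,4Hn/5]$ and $\kappa\ge\gamma/(2Hn)$ such that, for every fixed $\omega$ and all $g,i$,*

$$\mathbb E\,\Delta_{g,i}=\kappa\,\omega_{g,i},\qquad \Pr\big[|\Delta_{g,i}-\kappa\,\omega_{g,i}|\ge\kappa/2\big]\le0.01.$$

*Proof of Theorem 3.1.* We may assume $R\le M$. Choose $C$ so that $k\ge b$. Let $m=\min\{T,k,\sqrt M\}$, and let $n$ be the largest power of $b$ that is at most $\max\{m,b\}$. Then $n\le k$, and $T'=\min\{T,n\}\ge m/b$. Use the construction with $T'$ queries, uniform $\omega$, and the threshold of Lemma 3.7. The other $N-n$ points have no effect on the utilities.

Given an estimator, guess $\omega_{g,i}$ by the sign of $\hat\Delta_{g,i}=\hat\phi_{g,2i-1}-\hat\phi_{g,2i}$. Take $(g,i)$ uniformly at random. By Prop. 3.6 and Lemmas 3.4 and 3.7, with probability at least $0.4$ the guess is wrong, $\mathcal C$ holds, and $|\Delta_{g,i}-\kappa\omega_{g,i}|<\kappa/2$. In that case $|\hat\Delta_{g,i}-\Delta_{g,i}|\ge\kappa/2$, so this pair of points contributes at least $\kappa^2/8$ to the squared error.

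On $\mathcal C$ the utilities satisfy Assumption 2.1. Hence

$$\mathrm{Err}(M,R,T')\ge0.4\cdot\frac n2\cdot\frac{\kappa^2}8\ge\frac{\gamma^2}{160H^2n}\ge\frac{T'}{16000\,MR^2L^{22}}.\tag{7}$$

Eq. 1 and $T'\ge m/L^3$ complete the proof. ∎

The same argument gives a bound in probability. For a random query, the fraction of pairs counted above has mean at least $0.4$, so it is at least $0.2$ with probability at least $1/4$. The lower bound therefore also applies to per-query $(\varepsilon,\delta)$ guarantees with $\delta<1/4$.

## 4 Extension to Sequential Training

A one-round estimator for a single query can be run on any number of queries with the same subsets. For $R=1$, Theorem 3.1 therefore holds with $T$ removed from the minimum. When there are enough queries, this bound transfers to estimators with any number of rounds.

**Theorem 4.1.** *Under the conditions of Theorem 3.1, there are absolute constants $c',C''>0$ such that $T\ge C''M\min\{k,\sqrt M\}$ implies*

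$$\mathrm{Err}(M,M,T)\ge\frac{c'}{\log^{25}M}\cdot\frac{\min\{k,\sqrt M\}}{M}.$$

*Proof.* Let $n$ be the largest power of $b$ that is at most $\max\{\min\{k,\sqrt M\},b\}$. Then $\min\{k,\sqrt M\}/b\le n=O(\min\{k,\sqrt M\})$. Run the construction with $n$ queries and $R=1$, and let $\nu$ be the law of one pair $(\omega_g,U_g)$.

Consider a fixed list of $M$ subsets, and a rule that guesses $\omega_g$ from the values of $U_g$ on that list. Its expected error fraction under $\nu$ is at least $0.44$. Otherwise, applying it to all $n$ queries would contradict Prop. 3.6.

By Eq. 1 it suffices to treat $T=5000Mn$. Draw $T$ independent pairs from $\nu$. All are monotone except with probability $Te^{-L}\le0.01$. Fix the seed of a sequential estimator, and let $\mathcal S$ be its list of trained subsets, intersected with $[n]$ and padded to length $M$. This list takes at most $2^{Mn}$ values. By independence of the pairs,

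$$\sum_gI\big((\omega_g,U_g);\mathcal S\big)\le Mn.$$

By Pinsker's inequality, on average over $g$, the joint law of $(\omega_g,U_g)$ and $\mathcal S$ is within total variation $\sqrt{Mn/(2T)}=0.01$ of the product of its marginals.

Given the whole transcript, the pairs remain independent, and pair $g$ has law $\nu$ conditioned on its own observed values. The best guess of $\omega_g$ is thus a function of $\mathcal S$ and the values of $U_g$ on $\mathcal S$. Its expected error fraction is at least $0.44$ under the product law, and hence at least $0.43$ under the true law, on average over $g$. The calculation in Eq. 7 then gives error at least $n/(16000ML^{22})$. ∎

**Scope.** We do not determine the error of fully sequential estimators for intermediate $T$, and we do not know whether any dependence on $R$ is needed in Theorem 3.1. Our bounds are also worst-case. The hard utilities are realized by a learner that predicts $U_g(S)$ on test input $g$ after training on $S$, but this learner is artificial. Faster methods for particular learners remain possible if they use more than sparsity and monotonicity.

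## 5 Related Work

The closest work is that of Lin et al. (2022), who introduce the AME and the offline/online workflow studied here, and improve the $O(N\log\log N)$ rate of Jia et al. (2019). Feldman & Zhang (2020) and Ilyas et al. (2022) also reuse random submodels across predictions. For general bounded utilities, Li & Yu (2024) and Li et al. (2026) obtain $\tilde O(N/\varepsilon^2)$ evaluations. The precomputed estimator in Prop. 2.2 combines the continuous form of their size distribution with the features of Lin et al. The search estimator is the permutation sampling of Mann & Shapley (1960), with binary search. Rundel et al. (2026) report empirical gains from choosing subsets adaptively.

Most known lower bounds concern one utility. They cover Banzhaf estimation (Wang & Jia, 2023), sparse support recovery (Karakaya & Ercetin, 2026), and exact Shapley values (Uribarri & Matakos, 2026). Under Assumption 2.1, a lower bound for estimating one SV adaptively cannot exceed $O(\log N/\varepsilon^2)$. Yang et al. (2026) do consider reuse across test points. Their lower bound counts the distinct subsets needed for exact computation when each test point has a known support. To our knowledge, Theorem 3.1 is the first near-tight lower bound for approximation that accounts for the number of queries.

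Our proof draws on several older ideas. The last step of Prop. 3.6 is Assouad's method in an adaptive setting, as in Arias-Castro et al. (2013), whose measurement model supplies independent noise. In our setting the noise must be built from a deterministic monotone function. Trees of random monotone structures appear in lower bounds for monotonicity testing (Chen et al., 2017; Chen et al., 2025). The latter paper also treats a constant number of rounds, using more levels as the number of rounds grows. A tag is the rare event that a random DNF is false, in the spirit of Ajtai & Linial (1993). Choosing tags by least priority follows min-wise hashing (Broder, 1997), and the nested minimum resembles the cascades of Ruelle (1987).

## A Locality of Tags: Proof of Lemma 3.4

**Coverage.** A fixed subset has no tag at a given level with probability at most $\exp(-\Lambda e^{-5L/4})\le\exp(-e^{L/4})$. A union bound over $2^n$ subsets and $J$ levels gives $\Pr[\mathcal C^c]\le e^{-L}$.

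**Far subsets.** Locality is trivial at level $J$, so fix $j<J$. Call two subsets *far* if their distance is at least $Ld_j$. If $S$ and $S'$ are far and share a window, their sizes differ by less than $d_j$, so $|S\setminus S'|\ge(L-1)d_j/2$. Eq. 3 gives

$$\mu(2^S\cap2^{S'})=\mu(2^S)\,e^{-|S\setminus S'|/(5d_j)}\le\mu(2^S)/(4M).\tag{8}$$

**Conditioning on the past.** Fix the estimator's seed and all node variables. The subsets of round $r$ are determined by the table that records which earlier trained subsets carry which tags. Condition on this table.

The hypergraphs remain independent. The hypergraph of a tag $G$ is conditioned in two ways. It has no edge inside the earlier subsets that carry $G$, which fixes some edge indicators to zero. It also has an edge inside every other earlier subset in its window, which is an increasing event in the remaining indicators.

Harris's inequality (Harris, 1960) states that an increasing event and a decreasing event of independent bits are nonpositively correlated. So any family $\mathcal E$ of potential edges that have not been fixed contains no edge with conditional probability at most $e^{-\mu(\mathcal E)}$. Together with Eq. 8 and $\mu(2^S)\ge L$, this gives three bounds for subsets of round $r$ in the window of $G$:

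1. If no earlier subset carries $G$, a given subset carries it with probability at most $e^{-L}$.
2. If no earlier subset carries $G$, two given far subsets both carry it with probability at most $e^{-7L/4}$.
3. If some earlier subsets carry $G$, a given subset that is far from all of them carries it with probability at most $e^{-3L/4}$.

**Union bound.** By the first bound, the expected number of level-$j$ tags ever carried by a trained subset is at most $M\Lambda e^{-L}$. Over all rounds, the events in the second bound thus have total probability at most $M^2\Lambda e^{-7L/4}\le2M^2e^{-L/4}$, and so do those in the third.

Suppose none of these events occurs. In the first round in which a tag is carried, the subsets carrying it are pairwise within $Ld_j$. Every later subset carrying it is within $Ld_j$ of one from an earlier round. All of them are therefore within $(2R-1)Ld_j\le D_j$ of each other. The total failure probability is at most $e^{-L}+4JM^2e^{-L/4}\le e^{-L/5}$. ∎

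## B Number of Relevant Nodes: Proof of Lemma 3.5

Throughout, condition on the estimator's seed and on hypergraphs for which $\mathcal C$ holds.

**Few candidates.** Fix $S$ and an alive non-leaf node $v$, and let $K_v$ be its number of candidates. The node has at most $\Lambda$ alive children. Let $u_{(1)}<u_{(2)}<\cdots$ be the uniform variables that define their priorities.

For $s\ge1$, the event $K_v>s$ implies $u_{(s+1)}\le e^{2/L}\max\{u_{(1)},e^{-2L}\}$. Given $u_{(s+1)}$, the $s$ smaller variables are distributed as independent uniforms below it. Hence

$$\Pr[K_v>s]\le(1-e^{-2/L})^s+(\Lambda e^{2/L-2L})^{s+1}\le(3/L)^s.$$

It follows that

$$\mathbb E\,e^{K_v/L}-1=\sum_{s\ge0}(e^{1/L}-1)e^{s/L}\Pr[K_v>s]\le\frac{1+5/L}{L}.\tag{9}$$

**The first level.** For fixed $S$, $|B_1(S)|$ is a sum of $T$ independent variables that satisfy Eq. 9. Markov's inequality applied to $e^{|B_1(S)|/L}$ gives

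$$\Pr\big[|B_1(S)|>2T+L^2D_0\big]\le e^{-LD_0}.$$

Take a union bound over all $2^n$ subsets and use $T\le n$. Except with probability $e^{-L}$, every $S$ has $|B_1(S)|\le2L^2D_0$.

**Fresh variables at deeper levels.** List the trained subsets in order as $S_1,S_2,\dots$. Fix $1\le j<J$ and an index $t\le M$. The *block* of a level-$j$ tag $G$ consists of the noises of all depth-$j$ nodes that end in $G$, together with all variables of their strict descendants. Condition on every node variable outside these blocks. This determines $B_j(S)$ for every $S$, since that set depends only on priorities of depth at most $j$ and noises of depth less than $j$.

The utilities of a subset depend only on the blocks of the tags it carries. We can therefore determine $S_1,\dots,S_t$ by exposing, in order, the blocks of the tags carried by $S_1,\dots,S_{t-1}$. The other blocks keep their original product law. Call $S$ *fresh* if none of its level-$j$ tags has an exposed block.

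Fix a fresh $S$. Then

$$|B_{j+1}(S)|=\sum_{v\in B_j(S)}\mathbf 1\{v\text{ is critical}\}\,K_v.$$

The term of $v$ depends only on $\xi_v$ and the priorities of its children, so the terms are independent. Given those priorities, $v$ is critical exactly when $\bar\xi_v$ lies in a certain interval of length $(1+12/L)/b$. The density of $\xi_v$ is at most 1, and clipping occurs with probability at most $2e^{-L^2/2}$. So this event has probability at most $(1+13/L)/b$.

By Eq. 9, each term $W$ satisfies $\mathbb E\,e^{W/L}\le\exp((1+20/L)/(bL))$. Markov's inequality shows that, except with probability $e^{-LD_j}$,

$$|B_{j+1}(S)|\le\frac{1+20/L}{b}\,|B_j(S)|+L^2D_j.\tag{10}$$

At most $(n+1)^{D_j}\le e^{LD_j/2}$ subsets lie within $D_j$ of $S_t$. Except with probability $e^{-L}$, Eq. 10 thus holds for all fresh subsets in this ball. Summing over all $(j,t)$ and adding the first level, the failure probability is at most $(JM+1)e^{-L}\le e^{-L/5}$.

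**Applying the bound to trained subsets.** Suppose that none of these failures occurs and that the conclusion of Lemma 3.4 holds. Given a trained subset $S$ and a level $1\le j<J$, let $S_t$ be the first trained subset that shares a level-$j$ tag with $S$. Such a subset exists, since $S$ itself qualifies. Then $S$ is fresh for $(j,t)$, and it lies within $D_j$ of $S_t$. So Eq. 10 holds for $S$ at every level.

Put $a_j=|B_{j+1}(S)|/(L^2D_j)$. We have $a_0\le2$ and $a_j\le(1+20/L)a_{j-1}+1$. Since $J\le L/100$, this gives $a_j\le e^{1/5}(J+1)\le L$ for all $j<J$. ∎

## C The AME Reveals the Signs: Proof of Lemma 3.7

Fix $\omega$, $g$ and $i$, and drop the index $g$. Let $a,a'$ be the two points of pair $i$, named so that $\theta_a=1$ and $\theta_{a'}=-1$. Draw $p\sim\mathcal P$, and let $S$ contain each of the other $n-2$ points independently with probability $p$. Expanding the definition of the AME gives

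$$\omega_{g,i}\Delta_{g,i}=\mathrm{AME}_a-\mathrm{AME}_{a'}=\mathbb E_S\,[U(S+a)-U(S+a')].\tag{11}$$

**Mean.** For a fixed set $X$, the law of $V(X)$ depends only on $|X|$. Put $Y=h(|S|+1)+\gamma\theta(S)+V(S+a)$. The mean of Eq. 11 over the construction is then

$$\kappa(\tau)=\Pr[Y-\gamma\le\tau<Y+\gamma].$$

Exactly half of the other $n-2$ weights are positive, so the law of $Y$ does not depend on $\omega$, $g$ or $i$.

Since $\mathcal P([1/3,2/3])\ge1/4$ and $n$ is large, $|S|+1\in[n/4,3n/4]$ with probability at least $1/5$. In that case the estimate in Eq. 5 places $[Y-\gamma,Y+\gamma]$ inside $[Hn/5,4Hn/5]$. The average of $\kappa(\tau)$ over the latter interval is therefore at least

$$\frac15\cdot\frac{2\gamma}{3Hn/5}\ge\frac{\gamma}{2Hn}.$$

Fix a $\tau$ that attains this bound, and set $\kappa=\kappa(\tau)$.

**Variance.** Let $S'$ be an independent copy of $S$. The variance of Eq. 11 is the expectation, over $S$ and $S'$, of a signed sum of four terms $\mathrm{Cov}(U(X),U(X'))$. Here $X\in\{S+a,S+a'\}$ and $X'\in\{S'+a,S'+a'\}$.

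By Eq. 5, $U(X)$ is deterministic unless $|X|\in[n/10,9n/10]$, so assume both sizes lie in this range. Given the sizes, $|S\setminus S'|$ is hypergeometric with mean at least $n/150$. By Hoeffding's inequality, it is at least $n/200\ge Ld_1$ except with probability $e^{-\Omega(n)}$.

Fix $X,X'$ at distance at least $Ld_1$. At a level where they lie in different windows, their tags are independent and disjoint. At a level where they share a window, Eq. 8 shows that a given tag is carried by both with probability at most $e^{-7L/4}$. The product of the two marginal probabilities is at most $e^{-2L}$. The two indicators are thus within total variation $2e^{-7L/4}$ of being independent.

Summing over tags, the full tag collections of $X$ and $X'$ are within total variation $4Je^{-L/4}$ of being independent. They share a level-1 tag with probability at most $2e^{-L/4}$. Given tag collections that are disjoint at level 1, $U(X)$ and $U(X')$ depend on disjoint node variables and are independent. Moreover, the conditional mean of each is a $[0,1]$-valued function of its own tag collection. The law of total covariance yields

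$$|\mathrm{Cov}(U(X),U(X'))|\le(4J+2)e^{-L/4}.$$

Since $n\ge L^3$, we obtain $\mathrm{Var}(\Delta_{g,i})\le e^{-L/5}$. On the other hand, $R\le M$ gives

$$\kappa^2\ge\frac{1}{400\,nM^3L^{22}}\ge e^{-L/20}.$$

Chebyshev's inequality bounds the deviation probability by $4e^{-3L/20}\le0.01$. ∎
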